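\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Capelli}{\operatorname{Cap}}

\title{A resolution limit for the feedback identification\\ of conductance-based models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the ion channel content of a neuron can be identified from $N$ samples when the channel kinetics have unknown parameters. The neuron is a discrete-time conductance-based model with bounded conductance, bounded and exactly measured voltage, and bounded i.i.d.\ current noise of finite Fisher information. It contains up to $s$ variants of each of finitely many known analytic families of Hodgkin--Huxley or Markov channels. We assume that the channels are voltage-sensitive and are told apart by their relaxation dynamics, which must be irreducible in the Markov case, and that sampling is fast enough. We prove that the smallest worst-case Wasserstein-type error, over all feedback laws and all estimators, has order $N^{-1/(4s-2)}/s$ if $4s-2\le\log N$ and order $1/\log N$ otherwise, with constants independent of $s$ and $N$. The prediction error method attains this limit from a single voltage-clamp record with a sufficiently strong random reference. Channel blockers are not used, and neither persistency of excitation nor closed-loop contraction is assumed. For fixed $s$, a convex version of the method recovers the input-output behavior at the rate $N^{-1/2}$. The proof shows that signed combinations of permuted voltage pulses measure weighted moments of the channel distribution exactly.

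\medskip
\noindent\emph{Key words:} Nonlinear system identification; Closed-loop identification; Experiment design; Minimax estimation; Neuronal models.
\end{abstract}

\section{Introduction}

Conductance-based models \cite{HH} are valued because their parameters say which ion channels a neuron expresses, and in what amounts. It is far from clear that electrical recordings contain this information. Very different combinations of channels produce nearly the same activity, a phenomenon known as degeneracy \cite{Prinz,Drion}. How much of this ambiguity would a better experiment remove?

This paper answers the question, up to constant factors, in the closed-loop setting of Burghi, Schoukens and Sepulchre \cite{BSS}. Those authors proved that the prediction error method (PEM) is consistent under voltage clamp, and argued that the choice of feedback is part of the identification problem. Their theorem assumes that the true kinetics appear in a finite list, that the regressors are persistently exciting, and that the closed loop is contracting. We remove these three assumptions. The list becomes a continuum: each channel family has unknown kinetic parameters, and the neuron may express $s$ arbitrarily similar variants of it. The case $s=\infty$ allows any distribution of variants.

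We keep from \cite{BSS} the discrete-time model, the bounded additive current noise and the exact voltage measurement. We require analytic kinetics, bounded voltage and conductance, noise of finite Fisher information, and fast enough sampling. We also require that the channels be voltage-sensitive and distinguished by their relaxation dynamics, irreducible in the Markov case (Assumption~\ref{asp:library}). If at least one kinetic parameter is unknown, the best achievable worst-case error in the channel distribution then has the order of
\begin{equation}\label{eq:law}
\max_{1\le i\le 2s-1}\frac{N^{-1/(2i)}}{i}\;\asymp\;
\begin{cases}
N^{-1/(4s-2)}/s, & 4s-2\le\log N,\\
1/\log N, & 4s-2>\log N.
\end{cases}
\end{equation}
The PEM attains \eqref{eq:law} under a proportional clamp with a strong enough random reference (Theorem~\ref{thm:upper}). No adaptive feedback law does better, even if all other channel families are blocked (Theorem~\ref{thm:lower}). The richness of the protocol does matter: for $s=\infty$, classical voltage steps miss this rate as soon as a family has more than three parameters (Proposition~\ref{prop:steps}). Behavior is much easier to learn than channel content. For fixed $s$, the identified model reproduces the unclamped neuron over any horizon of $o(N)$ samples (Corollary~\ref{cor:behavior}).

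Earlier work treats parts of the problem. Huys, Ahrens and Paninski \cite{Huys} proposed nonnegative regression on a library of candidate channels, and redundant copies of channels are used in \cite{Schmetterling} to cope with kinetic uncertainty. The adaptive observer of \cite{BS} estimates kinetic parameters, with local convergence under persistent excitation. Structural identifiability of one isolated current is studied in \cite{Csercsik,Walch}. The shortcomings of steps are known both experimentally \cite{Beattie} and for bilinear systems \cite{SWM}, and analyticity is known to make models ill-conditioned \cite{Quinn}. To our knowledge, no optimal rate was available for neuronal models with an unknown mixture of channel variants.

The exponent $1/(4s-2)$ is familiar from finite mixtures of distributions, where it was found by Heinrich and Kahn \cite{HK}. Related limits occur in super-resolution \cite{BGY} and in mixtures of kinetic rates \cite{ZhangZhao}. We borrow the comparison of moments by interpolation from Wu and Yang \cite{WY}. From Zhang and Volgushev \cite{ZV1,ZV2} we borrow the use of positivity to bound high moments by low ones when only the true measure is sparse. For the Gaussian and Poisson mixtures of those papers, orthogonal polynomials give direct access to the moments. A neuron reveals only the sum of its currents, each a nonlinear functional of a voltage that the experimenter cannot prescribe exactly.

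Our main observation is that this sum still contains all the moments. Exchanging two consecutive voltage pulses shifts a gating variable by an amount that does not depend on its state. Repeating the exchange $D$ times, and taking alternating sums, cancels every channel with fewer than $D$ gates. For channels with $D$ gates, the samples placed between the exchanges generate arbitrary monomials in the kinetic coordinates. For Markov channels, the Capelli identities of matrix algebras \cite{Razmyslov,Rowen} take the place of the exchanges. The construction is related in spirit to the use of Lie brackets in ensemble control and observation \cite{LiKhaneja,Chen}.

Section~\ref{sec:prelim} collects two facts about moments. Section~\ref{sec:models} introduces channel libraries and constructs the protocols. Section~\ref{sec:id} proves the upper and lower bounds, and Section~\ref{sec:examples} checks the assumptions on standard channel models.

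\section{Preliminaries}\label{sec:prelim}

This section shows how the moments of a difference of two nonnegative measures control its other integrals.

We write $\N=\{1,2,\dots\}$ and take $N\ge2$. For sequences, $\langle x,y\rangle_N=\frac1N\sum_{k=1}^Nx_ky_k$ and $\|x\|_N^2=\langle x,x\rangle_N$. For a function $f$ on $\R^M$, $|f|_i$ is the largest supremum norm of its partial derivatives of order $i$. A multi-index $\n$ has degree $|\n|$. For $n\in\N\cup\{\infty\}$ and $\eps>0$, set
\[
\omega_n(\eps)=\max_{i\in\N,\ i\le n}\ \eps^{1/i}/i .
\]
The left side of \eqref{eq:law} is $\omega_{2s-1}(N^{-1/2})$. Its two regimes arise because $t\mapsto \eps^{1/t}/t$ increases up to $t=\log(1/\eps)$ and decreases afterwards. Constants $C>1$ and $\zeta\in(0,1]$ may change from line to line. They never depend on $N$, on $s$, on a polynomial degree, or on the neuron being identified.

Let $\lambda=\lambda_1-\lambda_0$, where $\lambda_0,\lambda_1$ are nonnegative measures on a compact set $X\subseteq[-1,1]^M$ whose masses add up to at most $K\ge1$. Put
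\[
\delta_n=\max_{|\n|\le n}\Big|\int x^{\n}\,d\lambda\Big| .
\]

\begin{lem}\label{lem:moments}
Let $f$ be smooth with bounded derivatives, and let $T_n=\delta_n\sum_{i=0}^n(2M)^i|f|_i/i!$. Then $|\int f\,d\lambda|$ is at most
\begin{enumerate}
\item[(a)] $T_{2s-1}$, if $\lambda_0$ and $\lambda_1$ are each supported on at most $s$ points;
\item[(b)] $T_{2s}$, if $\lambda_0$ is supported on at most $s$ points;
\item[(c)] $T_n+KM^{n+1}|f|_{n+1}/(n+1)!$, for every $n$ and all $\lambda_0,\lambda_1$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:moments}.\end{proof}

\begin{lem}\label{lem:analytic}
Suppose that $\delta_n\le K^{n+1}\eps$ for all $n\ge0$. Let $F$ be holomorphic, with $|F|\le1$, on an open set $O\subseteq\mathbb C^M$ containing $X$. Then $|\int F\,d\lambda|\le C\eps^\zeta$. If $\lambda_0$ is supported on at most $s\in\N$ points, then also $|\int F\,d\lambda|\le C^s\eps$. Here $C$ and $\zeta$ depend only on $X$, $O$ and $K$.
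\end{lem}
\begin{proof}See Appendix~\ref{app:analytic}.\end{proof}

\section{Conductance-based models with a continuous library}\label{sec:models}

We first describe the models, then two distances between them, and finally the protocols that connect them to Section~\ref{sec:prelim}.

\subsection{Channel libraries}

Fix a sampling period $t_s>0$, bounds $\nu_-<\nu_+$ on the reversal potentials, and a compact interval $V\supseteq[\nu_-,\nu_+]$ of admissible voltages. A \emph{library} consists of finitely many channel families. Family $j$ has a kinetic parameter $\theta$ in a compact box $\Theta_j$ of dimension $d_j\ge0$, rescaled to lie in $[-1,1]^{d_j}$. Its internal dynamics is
\begin{equation}\label{eq:internal}
w_{k+1}=A(v_k,\theta)w_k+b(v_k,\theta),
\end{equation}
and its open fraction is $o(w_k)\in[0,1]$. Family $0$ is the leak, which has no state, $d_0=0$ and $o=1$. The other families are of two kinds.

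In a \emph{Hodgkin--Huxley family}, $o=m^\alpha h^\beta$ with fixed nonnegative integer exponents, and $D=\alpha+\beta\ge1$ is called the degree. A gate whose exponent is zero is omitted. The gate $m\in[0,1]$ obeys
\[
m_{k+1}=m_k+\frac{t_s}{\tau_m(v_k,\theta)}\big(m_\infty(v_k,\theta)-m_k\big),
\]
with $\tau_m>t_s$ and $m_\infty\in[0,1]$, and likewise for $h$.

In a \emph{Markov family}, the occupancies of $n_w+1\ge3$ states are propagated by a stochastic matrix depending on $(v_k,\theta)$. The vector $w$ lists the first $n_w$ occupancies, and $o$ is the total occupancy of a nonempty proper subset of the states.

\begin{assum}\label{asp:kinetics}
The functions $A$ and $b$ are real-analytic near $V\times\Theta_j$. The internal dynamics is contracting: there is an $\bar a<1$ with $\|A(v_k,\theta)\cdots A(v_1,\theta)\|\le C\bar a^k$ for all $k$, $v_i\in V$ and $\theta\in\Theta_j$.
\end{assum}

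Contraction is automatic for Hodgkin--Huxley families. The equilibrium of \eqref{eq:internal} at constant voltage is $w_\infty=(I-A)^{-1}b$.

For $D\ge1$, let $\Lambda_D$ be the set of pairs $(\theta,\pi)$, where $\theta$ belongs to a Hodgkin--Huxley family of degree $D$ and $\pi=(\pi_1,\dots,\pi_D)$ is an arrangement of its $\alpha$ letters $m$ and $\beta$ letters $h$. This is a finite disjoint union of boxes. A collection of functions \emph{separates} such a union if they jointly define an injective map with injective differential.

\begin{assum}\label{asp:library}\leavevmode
\begin{enumerate}
\item[(i)] For every $\theta$, the equilibrium of each gate, and of each Markov channel, is a nonconstant function of $v$.
\item[(ii)] For each $D$, the functions $\tau_{\pi_l}(v,\theta)$, with $l\le D$ and $v\in V$, separate $\Lambda_D$.
\item[(iii)] For each Markov channel, the matrices $A(v,\theta)$, $v\in V$, generate the algebra $\R^{n_w\times n_w}$. For each $n_w$, the functions $\tr[A(v_k,\theta)\cdots A(v_1,\theta)]$, with $k\in\N$ and $v_i\in V$, separate the disjoint union of the Markov families with $n_w+1$ states.
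\end{enumerate}
\end{assum}

In words, the relaxation dynamics of a channel determines which channel it is. This is a property of the library and does not involve the data. Section~\ref{sec:examples} verifies it for standard models and shows that it cannot simply be dropped. By analyticity, it remains true when $V$ is replaced by any subinterval of positive length.

\subsection{Neurons as measures}

A current $\bar g\,o\,(v-\nu)$ with $\nu\in[\nu_-,\nu_+]$ splits uniquely into two currents with the same kinetics, nonnegative conductances, and reversal potentials $\nu_-$ and $\nu_+$. Unknown reversal potentials are therefore covered by using the two \emph{sheets} $\Theta_j\times\{\nu_\pm\}$ of each family. Define
\[
\psi_k(\theta,\nu)=o(w_k(\theta))\,(v_k-\nu),
\]
where $w_k(\theta)$ solves \eqref{eq:internal} from $w_1=w_\infty(v_1,\theta)$.

A \emph{neuron} is a pair $\eta=(q,\mu)$. Here $q\in[q_-,q_+]\subset(0,\infty)$ is the inverse capacitance. The nonnegative measure $\mu$, on the disjoint union of the sheets, gives the maximal conductances per unit capacitance, and has mass at most a fixed $G>0$. We denote by $\M_\infty$ the convex set of all neurons, and by $\M_s$ the subset where $\mu$ is supported on at most $s$ points of each sheet. Thus $\M_s$ includes every neuron with at most $s$ variants per family. The variants need not be separated, and their conductances need not be bounded below.

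Contraction survives a small complex perturbation, which has the following consequence.

\begin{lem}\label{lem:holomorphic}
Under Assumption~\ref{asp:kinetics}, there is a $\varrho\in(0,1]$ such that every $\psi_k$ is holomorphic in $(\theta,v_1,\dots,v_k)$ and bounded by $C$, uniformly in $k$, when $\theta$ is within $2\varrho$ of $\Theta_j$ in $\mathbb C^{d_j}$ and each $v_i$ is within $2\varrho$ of $V$ in $\mathbb C$.
\end{lem}
\begin{proof}
Choose $k_0$ so that every product of $k_0$ matrices $A(v_i,\theta)$ has norm at most $1/4$. By compactness, for small $\varrho$ the functions $A,b,w_\infty$ have bounded holomorphic extensions to the stated set, on which these products have norm at most $1/2$. Solving \eqref{eq:internal} bounds $w_k$ by a geometric series, and $o$ is a polynomial.
\end{proof}

Let $U_j$ be the complex $\varrho$-neighborhood of $\Theta_j$. We compare two neurons by
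\begin{align*}
W(\hat\eta,\eta)&=|\hat q-q|+\sum_{\text{sheets}}\sup\Big\{\Big|\int f\,d(\hat\mu-\mu)\Big|:\ f\text{ is 1-Lipschitz on }\Theta_j,\ |f|\le1\Big\},\\
H(\hat\eta,\eta)&=|\hat q-q|+\sum_{\text{sheets}}\sup\Big\{\Big|\int f\,d(\hat\mu-\mu)\Big|:\ f\text{ is holomorphic on }U_j,\ |f|\le1\Big\}.
\end{align*}
Both are bounded by a constant. The distance $W$ is the bounded-Lipschitz form of the Wasserstein distance. It measures how much conductance must be moved, and how far, to turn one channel content into the other. By Lemma~\ref{lem:holomorphic}, $H$ bounds the difference of the currents under every admissible voltage signal, up to a constant.

\begin{lem}\label{lem:WH}
Let $s\in\N\cup\{\infty\}$, $\eta\in\M_s$ and $\hat\eta\in\M_\infty$. Suppose that $H(\hat\eta,\eta)\le\min\{K^s\eps,K\eps^\zeta\}$ for some $K\ge2$, $\zeta\in(0,1]$ and $\eps>0$. Then $W(\hat\eta,\eta)\le C\omega_{2s}(\eps)$. If $\hat\eta\in\M_s$, then $W(\hat\eta,\eta)\le C\omega_{2s-1}(\eps)$. The constant $C$ may depend on $K$ and $\zeta$.
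\end{lem}
\begin{proof}See Appendix~\ref{app:WH}.\end{proof}

\subsection{Voltage protocols that measure moments}

Let $J\subseteq V$ be a compact interval of positive length. A \emph{test} of length $L$ is a continuous function $\varphi$ on $J^L$. Its \emph{response} is
\[
R_\varphi(\theta,w)=\int_{J^L}\varphi(v_1,\dots,v_L)\,o(w_{L+1})\,dv_1\cdots dv_L,
\]
where $w_{L+1}$ is obtained from $w_1=w$ by \eqref{eq:internal}. A test is thus a signed average of voltage-clamp sweeps.

We order the families by \emph{level}. The leak has level $0$, and a Hodgkin--Huxley family has level $D$. A Markov family has level $\bar D+n_w$, where $\bar D\ge0$ is the largest degree in the library.

\begin{prop}\label{prop:tests}
Let Assumptions~\ref{asp:kinetics} and \ref{asp:library} hold. For each level present in the library, there exist
\begin{itemize}
\item a finite disjoint union $\Lambda$ of copies of the boxes of that level, with each box occurring at least once;
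\item an analytic map $x:\Lambda\to[-1,1]^M$ whose components separate $\Lambda$;
\item finitely many analytic functions $\rho_i$ on $\Lambda$ with no common zero,
\end{itemize}
with the following property. For every $i$ and every multi-index $\n$, there is a test $\varphi$ of length at most $C(1+|\n|)$, with $|\varphi|\le C^{1+|\n|}$, such that for all initial vectors $w$,
\begin{equation}\label{eq:response}
R_\varphi(\theta,w)=
\begin{cases}
\sum_{\xi}\rho_i(\xi)\,x(\xi)^{\n}, & \theta\text{ of the given level},\\
0,&\theta\text{ of a lower level}.
\end{cases}
\end{equation}
The sum runs over the copies $\xi\in\Lambda$ of $\theta$.
\end{prop}

\begin{proof}
The leak is trivial, with $x=0$ and a constant test. We will use the fact that a separating collection of smooth functions has a finite separating subcollection. Indeed, by compactness finitely many of them have an injective differential. These separate all pairs of nearby points, and the remaining pairs form a compact set.

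\medskip\noindent\emph{Hodgkin--Huxley levels.} Take $\Lambda=\Lambda_D$. For $\xi=(\theta,\pi)$, let $a_l(v)=1-t_s/\tau_{\pi_l}(v,\theta)\in(0,1)$, and let $\sigma_l(v)$ be the equilibrium of gate $\pi_l$. The partial products $a_1\cdots a_l$ determine the $a_l$ by division, so they separate $\Lambda$. Hence there are finitely many continuous functions $\phi_r$, with $\int_J|\phi_r|\le1$, such that
\[
x_{l,r}(\xi)=\int_J\phi_r(v)\,a_1(v)\cdots a_l(v)\,dv,\qquad l=1,\dots,D,
\]
separate $\Lambda$.

One sample acts on gate $\pi_l$ by $w\mapsto a_l(v)w+(1-a_l(v))\sigma_l(v)$. The ordered pairs of samples $(v',v'')$ and $(v'',v')$ give affine maps with the same slope. The first exceeds the second by
\begin{equation}\label{eq:swap}
\kappa_l(v',v'')=(1-a_l(v'))\,(1-a_l(v''))\,(\sigma_l(v'')-\sigma_l(v')).
\end{equation}

Choose continuous antisymmetric functions $\chi_1,\dots,\chi_D$ on $J^2$. The test consists of $D$ consecutive groups of samples. Group $l$ begins with a pair weighted by $\chi_l(v',v'')$. For each $r$, it then contains $\n_{l,r}$ single samples, each weighted by $\phi_r$. The function $\varphi$ is the product of all these weights.

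Let $\epsilon_l\in\{0,1\}$ record whether pair $l$ is exchanged. By antisymmetry, the response is unchanged if $o$ is replaced by $2^{-D}\sum_\epsilon(-1)^{|\epsilon|}o(\epsilon)$, where $o(\epsilon)$ is the final open fraction after the exchanges. Exchanges do not alter slopes, so each final gate value is affine in $\epsilon$. The coefficient of $-\epsilon_l$ is the shift \eqref{eq:swap} of that gate at pair $l$, times the product of its slopes over all later samples.

For a channel of degree less than $D$, each monomial of $o(\epsilon)$ omits some $\epsilon_l$, and the alternating sum vanishes. For degree $D$, the alternating sum extracts the coefficient of $\prod_l(-\epsilon_l)$. This coefficient does not involve $w$. It is a sum over the bijections from the $D$ pairs to the $D$ factors of $m^\alpha h^\beta$, and each arrangement $\pi$ arises from $\alpha!\,\beta!$ bijections. In the term of $\pi$, a single sample of group $l$ carries the factor $a_1\cdots a_l$, and each sample of pair $l$ carries $a_1\cdots a_{l-1}$. Integration gives \eqref{eq:response} with the weight
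\[
\rho(\xi)=\alpha!\,\beta!\prod_{l=1}^D\frac12\int_{J^2}\chi_l(v',v'')\,\kappa_l(v',v'')\prod_{i<l}a_i(v')a_i(v'')\,dv'dv''.
\]
Given $\xi^*\in\Lambda$, take $\chi_l$ to be the function $\kappa_l$ at $\xi^*$. Then $\rho(\xi^*)>0$ by Assumption~\ref{asp:library}(i). By compactness, finitely many such weights have no common zero. The bounds on the length and size of $\varphi$ follow from its product form.

\medskip\noindent\emph{Markov levels.} Let $\Lambda$ be the disjoint union of the families with $n_w+1$ states, and set
\[
\tilde A(v,\theta)=\begin{bmatrix}A(v,\theta)&b(v,\theta)\\0&1\end{bmatrix},
\qquad o(w)=\mathbf c^\top w+o(0),\quad \mathbf c\ne0 .
\]
A \emph{word} is a finite, possibly empty, string $\phi_L\cdots\phi_1$ of continuous functions on $J$. Its value at $\theta$ is the product of the matrices $\int_J\phi_i\tilde A\,dv$, in the same order. It defines the test $\phi_1(v_1)\cdots\phi_L(v_L)$. A linear combination $P$ of words of equal length is then a test, with response $(\mathbf c^\top,o(0))\,P(\theta)\,(w^\top,1)^\top$. A prime will denote the upper left block of a value.

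The Capelli polynomial
\[
\Capelli_Q=\sum_{\sigma\in S_Q}\operatorname{sgn}(\sigma)\,Y_0X_{\sigma(1)}Y_1\cdots X_{\sigma(Q)}Y_Q
\]
is multilinear, and alternating in the $X_i$. It therefore vanishes on every algebra of dimension less than $Q$, and on every commutative algebra if $Q\ge2$. Consider tests
\begin{equation}\label{eq:capelli}
P=B_0B_1\cdots B_{\bar D}\,T,
\end{equation}
where each $B_i$ is $\Capelli_{n_w^2}$ and $T$ is $\Capelli_{n_w^2+1}$, each factor being evaluated on its own list of words.

These tests cancel all lower levels. The matrices of a smaller Markov channel lie in an algebra of dimension at most $(n_w-1)^2+n_w\le n_w^2$, where $T$ vanishes. For a Hodgkin--Huxley channel or the leak, the role of $\tilde A$ is played by the matrix that propagates the monomials in $w$ of degree at most $\bar D$. Ordered by degree, it is block triangular, with at most $\bar D+1$ diagonal blocks that are themselves diagonal. Each factor of \eqref{eq:capelli} is then strictly block triangular, and the product is zero.

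On the given level, both diagonal blocks of $T(\theta)$ vanish. Thus $T(\theta)$ sends $(w^\top,1)^\top$ to a vector $(\mathbf t(\theta)^\top,0)^\top$ that does not depend on $w$. The response of \eqref{eq:capelli} is
\[
\rho(\theta)=\mathbf c^\top B_0'(\theta)\cdots B'_{\bar D}(\theta)\,\mathbf t(\theta).
\]

We show that $\rho$ can be made nonzero at any given $\theta$. The values of words span the unital algebra $\mathcal A$ generated by the $\tilde A(v,\theta)$, $v\in J$, whose upper left blocks fill $\R^{n_w\times n_w}$. This matrix algebra is simple and noncommutative. So the ideal of $\mathcal A$ generated by commutators also maps onto it, and all elements of the ideal have zero last row. In particular, for some $w^*$,
\[
E=\begin{bmatrix}I&-w^*\\0&0\end{bmatrix}\in\mathcal A,\qquad
E\tilde A(I-E)=\begin{bmatrix}0&Aw^*+b-w^*\\0&0\end{bmatrix}\in\mathcal A .
\]
The second matrix is nonzero for some $v\in J$, by Assumption~\ref{asp:library}(i). Left multiplication yields all matrices of that shape. Hence $\mathcal A$ is the full algebra of block upper triangular matrices.

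Write $E_{i,j}$ for the matrix units. If $X_r=E_{i_r,j_r}$ are distinct, and $Y_0=E_{i,i_1}$, $Y_r=E_{j_r,i_{r+1}}$, $Y_Q=E_{j_Q,j}$, then only the identity permutation contributes and $\Capelli_Q=E_{i,j}$. Pick $i$ with $\mathbf c_i\ne0$. The units of the upper left block give $B_0=\dots=B_{\bar D}=E_{i,i}$. Appending $E_{1,n_w+1}$ as the last $X_r$ gives $T=E_{i,n_w+1}$. All arguments lie in $\mathcal A$, and the resulting value of $\rho$ is $\mathbf c_i$. By multilinearity, some choice of words gives $\rho(\theta)\ne0$. Compactness again provides finitely many weights with no common zero.

It remains to produce monomials. Each entry of $\Capelli_{n_w^2}$ on $\R^{n_w\times n_w}$ is a multiple of the determinant of $X_1,\dots,X_{n_w^2}$, viewed as vectors. Left multiplication by a matrix $Z$ has trace $n_w\tr Z$ on this vector space. Differentiating the determinant gives the classical identity
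\begin{equation}\label{eq:trace}
\sum_{r=1}^{n_w^2}\Capelli_{n_w^2}(X_1,\dots,ZX_r,\dots,X_{n_w^2};Y)=n_w\,(\tr Z)\,\Capelli_{n_w^2}(X;Y).
\end{equation}
By Assumption~\ref{asp:library}(iii), there are words $Z_1,\dots,Z_M$ such that the $x_l=\tr Z_l'$ separate $\Lambda$. We scale them so that $|x_l|\le1$. For each $l$, apply to $B_0$ the operation on the left of \eqref{eq:trace}, divided by $n_w$, with $Z=Z_l$, and repeat this $\n_l$ times. The result is a combination of $n_w^{2|\n|}$ tests of the form \eqref{eq:capelli}, all of the same length, which is at most $C(1+|\n|)$. It is bounded by $C^{1+|\n|}$, and its response is $\rho\,x^{\n}$ on the given level and zero below it.
\end{proof}

\section{Identification of the channel content with the PEM}\label{sec:id}

Section~\ref{sec:data} shows that a random reference performs all the tests of Proposition~\ref{prop:tests} at once. Section~\ref{sec:upper} deduces the accuracy of the PEM, and Section~\ref{sec:lower} proves that no experiment improves on its order. The tests are used only in the analysis.

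\subsection{Data-generating system}\label{sec:data}

As in \cite{BSS}, we write Kirchhoff's law in terms of the inverse dynamics. With applied current $u_k$,
\begin{equation}\label{eq:system}
v_{k+1}=v_k-t_sy_k,\qquad y_k=\hat y_k(\eta)+e_k+\tilde e_k,\qquad
\hat y_k(\eta)=\int\psi_k\,d\mu-q\,u_k .
\end{equation}
Here $e_k$ is the noise current per unit capacitance. The term $\tilde e_k$ is the transient caused by channels that do not start at equilibrium. Assumption~\ref{asp:kinetics} gives $|\tilde e_k|\le C\bar a^k$.

\begin{assum}\label{asp:noise}
The signals $u_k$ and $v_k$ are measured exactly. The $e_k$ are i.i.d., independent of the initial state, with zero mean and $|e_k|\le\bar e$. Their density $p_e$ has finite Fisher information: $\sqrt{p_e}$ is absolutely continuous on $\R$ and $\mathcal I=4\int((\sqrt{p_e})')^2<\infty$.
\end{assum}

An \emph{experiment} of length $N$ is any causal rule that computes $u_k$ from $v_1,\dots,v_k$ and from random variables independent of the noise. It starts from a given $v_1\in V$ with the channels at equilibrium. It ends after $N$ samples, or earlier if the voltage leaves $V$. This includes current clamp, voltage clamp and all adaptive designs.

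\begin{lem}\label{lem:TV}
Let Assumption~\ref{asp:noise} hold. If $|\hat y_k(\eta)-\hat y_k(\eta')|\le\eps$ along all histories of an experiment of length $N$, then the laws of its data under $\eta$ and $\eta'$ are within $\eps\sqrt{\mathcal IN}/2$ in total variation.
\end{lem}
\begin{proof}
Given the past and the randomization, the two laws of $y_k$ are translates of $p_e$ at distance at most $\eps$. Their Hellinger affinity is at least $1-\mathcal I\eps^2/8$. Integrating out the samples from last to first, the affinity of the joint laws is at least $1-N\mathcal I\eps^2/8$. The squared total variation is at most twice one minus the affinity \cite[Section~2.4]{Tsybakov}.
\end{proof}

The upper bound uses only the proportional clamp
\begin{equation}\label{eq:clamp}
u_k=\gamma(r_k-v_k),
\end{equation}
for which we allow any $v_1\in V$ and any initial channel states.

\begin{assum}\label{asp:clamp}
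The $r_k$ are i.i.d.\ uniform on $[r_0-\bar r,r_0+\bar r]$, with $r_0\in[\nu_-,\nu_+]$, and are independent of the noise and the initial state. Moreover,
\[
q_-\gamma\bar r>\bar e+G(\nu_+-\nu_-),\qquad t_s(G+q_+\gamma)\le1,
\]
and $V$ contains all points within $\bar r+\bar e/(q_-\gamma)$ of $r_0$.
\end{assum}

The first inequality says that the injected current can overcome the ionic currents. For a reference range in the interior of $V$, the conditions hold when $\gamma$ is large and $t_s$ is then small. They do not ask the closed loop to be contracting.

Let $\F_k$ be generated by the initial state and by $(r_i,e_i)$ for $i<k$. Then $v_k$ and $\psi_k$ are $\F_k$-measurable.

\begin{lem}\label{lem:clamp}
Under Assumptions~\ref{asp:noise} and \ref{asp:clamp}, $v_k\in V$ for all $k$. There are a compact interval $J\subseteq V$ of positive length, $\ell\in\N$ and $p\in(0,1]$, the same for all neurons, such that
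\begin{enumerate}
\item[(a)] $\Pr[v_{k+\ell}\in J\mid\F_k]\ge p$;
\item[(b)] given $\F_k$, the voltage $v_{k+1}$ has a density $p_{k+1}$, and $p_{k+1}\ge p$ on $J$ whenever $v_k\in J$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:clamp}.\end{proof}

The next result takes the place of the usual hypothesis of persistent excitation.

\begin{prop}\label{prop:excitation}
Let Assumptions~\ref{asp:kinetics}--\ref{asp:clamp} hold, and let the data be generated by $\eta\in\M_s$, $s\in\N\cup\{\infty\}$. There is a random variable $\Xi\ge N^{-1/2}$, with $E[\Xi^2]\le C/N$, such that simultaneously for all $\hat\eta\in\M_\infty$,
\begin{align}
H(\hat\eta,\eta)&\le\min\big\{C^s(\|\Delta\|_N+\Xi),\ C(\|\Delta\|_N+\Xi)^\zeta\big\},\label{eq:excitation}\\
|\langle e,\Delta\rangle_N|&\le\Xi\,H(\hat\eta,\eta),\label{eq:noise}
\end{align}
where $\Delta_k=\hat y_k(\hat\eta)-\hat y_k(\eta)$.
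\end{prop}
\begin{proof}See Appendix~\ref{app:excitation}.\end{proof}

\subsection{Identification with unknown kinetics}\label{sec:upper}

Define the prediction error cost and a measurably chosen minimizer by
\[
V_N(\hat\eta)=\|y-\hat y(\hat\eta)\|_N^2,\qquad
\hat\eta_s\in\arg\min_{\hat\eta\in\M_s}V_N(\hat\eta).
\]
The minimum exists because $\M_s$ is weakly compact. The problem defining $\hat\eta_\infty$ is convex and uses no knowledge of the number of variants.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{asp:kinetics}--\ref{asp:clamp} hold. There are $C$ and $\zeta>0$ such that, for all $N\ge2$, all $s\in\N\cup\{\infty\}$ and every true neuron $\eta\in\M_s$,
\begin{align}
E[W(\hat\eta_s,\eta)]&\le C\,\omega_{2s-1}(N^{-1/2}),\label{eq:upper}\\
E[W(\hat\eta_\infty,\eta)]&\le C\,\omega_{2s}(N^{-1/2}),\label{eq:convex}\\
E[H(\hat\eta,\eta)]&\le\min\{C^sN^{-1/2},\,CN^{-\zeta}\}\quad\text{for }\hat\eta=\hat\eta_s\text{ and }\hat\eta=\hat\eta_\infty.\label{eq:fast}
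\end{align}
The bounds for $\hat\eta_\infty$ also hold if the minimization is restricted to measures on a finite set that meets the $N^{-1/2}$-neighborhood of every point of every sheet.
\end{thm}

\begin{proof}
Write $H=H(\hat\eta,\eta)$. By \eqref{eq:system}, $V_N(\hat\eta)-V_N(\eta)=\|\Delta\|_N^2-2\langle e+\tilde e,\Delta\rangle_N$. Using \eqref{eq:noise} and $\|\tilde e\|_N\le CN^{-1/2}\le C\Xi$, we get
\begin{equation}\label{eq:basic}
\big|V_N(\hat\eta)-V_N(\eta)-\|\Delta\|_N^2\big|\le\tfrac12\|\Delta\|_N^2+2\Xi H+C\Xi^2 .
\end{equation}
Suppose that $V_N(\hat\eta)\le V_N(\eta)+\eps^2$ for some $\eps\ge\Xi$. Then \eqref{eq:basic} gives $\|\Delta\|_N+\Xi\le C(\sqrt{\eps H}+\eps)$. Insert this in \eqref{eq:excitation}. The first bound becomes a quadratic inequality in $\sqrt H$, and in the second we use $H\le C$. With new constants, we obtain
\begin{equation}\label{eq:oracle}
H\le\min\{C^s\eps,\,C\eps^\zeta\}.
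\end{equation}
Both $\hat\eta_s$ and $\hat\eta_\infty$ satisfy the hypothesis with $\eps=\Xi$, and taking expectations proves \eqref{eq:fast}. Since $\sqrt N\,\Xi\ge1$, we have $\omega_n(\Xi)\le\sqrt N\,\Xi\,\omega_n(N^{-1/2})$. Lemma~\ref{lem:WH} now gives \eqref{eq:upper} and \eqref{eq:convex}.

For the last claim, let $\eta'$ be obtained by moving the mass of $\mu$ to nearest points of the finite set. Cauchy's estimate gives $H(\eta',\eta)\le CN^{-1/2}$. By Lemma~\ref{lem:holomorphic} and \eqref{eq:basic}, $V_N(\eta')\le V_N(\eta)+C\Xi^2$. So \eqref{eq:oracle} applies to the restricted minimizer with $\eps=C\Xi$.
\end{proof}

The restricted estimator is the nonnegative regression of \cite{Huys}, on a fine library and with a bound on the total conductance. It is a convex quadratic program with $O(N^{d/2})$ variables, where $d=\max_jd_j$. We make no such computational claim for $\hat\eta_s$.

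For finite $s$, Lemma~\ref{lem:moments}(b) and \eqref{eq:fast} show that $\int f\,d\hat\mu$ converges at the rate $N^{-1/2}$ for every fixed smooth $f$. Localizing $f$ near one variant of a fixed neuron recovers its conductance, reversal potential and kinetic parameters at that rate. The slower worst-case rate comes from variants that are close together or weakly expressed.

The rate \eqref{eq:upper} does not require $s$ to be known.

\begin{cor}\label{cor:order}
Let Assumptions~\ref{asp:kinetics}--\ref{asp:clamp} hold, and fix $\eps_0\in(0,1)$. For $K\ge2$, let $\vartheta_i=\min\{K^i/N,K/\sqrt N\}$, and let $\hat s$ be the smallest $i$ with $V_N(\hat\eta_i)\le V_N(\hat\eta_\infty)+\vartheta_i$. There are $K$ and $C'$ such that, for all $N$, $s$ and $\eta\in\M_s$, with probability at least $1-\eps_0$,
\[
\hat s\le s\qquad\text{and}\qquad W(\hat\eta_{\hat s},\eta)\le C'\omega_{2s-1}(N^{-1/2}).
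\]
\end{cor}
\begin{proof}
The index $\hat s$ is finite because finitely supported measures are weakly dense. With probability at least $1-\eps_0$, we have $\Xi^2\le C/(\eps_0N)$. On this event, \eqref{eq:basic} and \eqref{eq:oracle} give, for $K$ large,
\[
V_N(\eta)-V_N(\hat\eta_\infty)\le2\Xi\min\{C^s\Xi,C\}+C\Xi^2\le\vartheta_s .
\]
Hence $\hat s\le s$ and $V_N(\hat\eta_{\hat s})\le V_N(\eta)+\vartheta_s$. Apply \eqref{eq:oracle} with $\eps=\sqrt{\vartheta_s}\ge\Xi$. The resulting bound has the form required by Lemma~\ref{lem:WH}, with $N^{-1/2}$ in place of $\eps$ and with constants depending on $K$.
\end{proof}

A model identified under clamp can also be used without it.

\begin{cor}\label{cor:behavior}
In the setting of Theorem~\ref{thm:upper}, let $\hat\eta$ be any of its estimates. Run any experiment of length $N'$ with $|u_k|\le\bar u$ on $\eta$ and on $\hat\eta$, with fresh noise of the same law. The expected total variation distance between the two laws of the data is at most
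\[
(1+\bar u)\sqrt{N'}\,\min\{C^sN^{-1/2},\,CN^{-\zeta}\}.
\]
\end{cor}
\begin{proof}
By Lemma~\ref{lem:holomorphic}, the predictions differ by at most $C(1+\bar u)H(\hat\eta,\eta)$. Combine Lemma~\ref{lem:TV} with \eqref{eq:fast}.
\end{proof}

This covers the joint law of all spike times in current clamp, for as long as the voltage stays in $V$. It needs no stability property of the unclamped neuron.

\subsection{A limit for every experiment}\label{sec:lower}

Lemma~\ref{lem:holomorphic} holds uniformly over all voltage signals. The contraction that makes the PEM tractable therefore also limits what any feedback law can resolve.

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{asp:kinetics} and \ref{asp:noise} hold, and let some family have $d_j\ge1$. There is a $C$ with the following property. For all $N\ge2$ and $s\in\N\cup\{\infty\}$, there are two neurons in $\M_s$ such that, for every experiment of length $N$ and every estimator $\hat\eta$, one of the two, $\eta$, satisfies
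\[
\Pr\nolimits_\eta\big[W(\hat\eta,\eta)\ge C^{-1}\omega_{2s-1}(N^{-1/2})\big]\ge1/3 .
\]
If in addition Assumption~\ref{asp:library} holds and some clamp satisfies Assumption~\ref{asp:clamp}, then, uniformly in $s$ and $N$,
\[
\inf_{\text{experiments}}\ \inf_{\hat\eta}\ \sup_{\eta\in\M_s}E[W(\hat\eta,\eta)]\;\asymp\;\omega_{2s-1}(N^{-1/2}).
\]
\end{thm}

\begin{proof}
Parametrize a coordinate segment of one sheet by $t\in[-t_0,t_0]$, with $0<t_0\le\varrho$. Fix an integer $1\le n\le2s-1$ and $0<g\le G$, and put $t_1=t_0N^{-1/(2n)}$. Let $\lambda$ give mass $(-1)^ig/n$ to the point $t_1\cos(i\pi/n)$ for $i=0,\dots,n$, with the two end masses halved. Its positive and negative parts each have mass $g/2$ and at most $s$ atoms. With a common $q$, they define $\eta^+,\eta^-\in\M_s$.

Discrete orthogonality of the cosines shows that $\lambda$ annihilates all polynomials of degree less than $n$. By Lemma~\ref{lem:holomorphic}, on $|t|\le t_1$ each $\psi_k$ is within $C(t_1/t_0)^n=CN^{-1/2}$ of its Taylor polynomial of degree $n-1$. Thus
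\[
|\hat y_k(\eta^+)-\hat y_k(\eta^-)|\le CgN^{-1/2}
\]
for every admissible voltage signal. By Lemma~\ref{lem:TV}, a small constant $g$ makes the two laws of the data at most $1/3$ apart in total variation, in every experiment.

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Since $|\mathsf T_n'(x)|\le n/\sqrt{1-x^2}$, the function
\[
f(t)=\frac{t_1}{3n}\Big(1-\frac{t^2}{t_1^2}\Big)\mathsf T_n(t/t_1)\quad\text{for }|t|\le t_1,
\]
extended by zero, is 1-Lipschitz and bounded by one. For $n\ge2$, the identity $\sum_{i=0}^n\sin^2(i\pi/n)=n/2$ gives $\int f\,d\lambda=gt_1/(6n)$. For $n=1$, a truncation of $f(t)=t$ gives $gt_1$. Hence
\[
W(\eta^+,\eta^-)\ge\frac{gt_0}{6}\,\frac{N^{-1/(2n)}}{n}.
\]
No estimate is closer than half this distance to both neurons. One of the two error probabilities is therefore at least $(1-1/3)/2$. Maximizing over $n$ proves the first claim, and the second follows from \eqref{eq:upper}.
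\end{proof}

The two neurons contain a single family, with the same capacitance and reversal potential. Blocking other families therefore cannot help. The proof of Lemma~\ref{lem:TV}, and hence the lower bound, also applies to an \emph{ideal clamp}, in which $v_k\in V$ is imposed exactly and $\int\psi_k\,d\mu+e_k$ is observed.

Not every protocol attains the limit. In a \emph{step experiment}, each of the $N$ samples is taken under an ideal clamp, $t\ge0$ periods after a step from equilibrium at $v'\in V$ to $v''\in V$. The triples $(v',v'',t)$ may be chosen adaptively.

\begin{prop}\label{prop:steps}
Let Assumptions~\ref{asp:kinetics} and \ref{asp:noise} hold, and let some family have $d\ge1$ parameters. For every step experiment and every estimator,
\[
\sup_{\eta\in\M_\infty}E[W(\hat\eta,\eta)]\ge C^{-1}(\log N)^{-3/d}.
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:steps}.\end{proof}

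\section{Examples}\label{sec:examples}

We now check Assumptions~\ref{asp:kinetics} and \ref{asp:library} for common libraries. In each case, $t_s$ is taken smaller than all time constants and all mean dwell times on $V$.

\begin{exmp}[Hodgkin--Huxley channels with unknown shifts and speeds]
Take the leak, the sodium family $m^3h$ and the potassium family $m^4$ of \cite{HH}. For each gate, shift the original curves by an unknown voltage $v^*$ and multiply the original rate $f=1/\tau$ by an unknown $k>0$. The pair $(v^*,k)$ may range over any compact box.

Each $f$ is analytic on $\R$ and asymptotic to a growing exponential as $v\to-\infty$. As $v\to+\infty$, it is asymptotically linear for the two activation gates, and tends to a positive constant for $h$. The function $kf(v-v^*)$ therefore determines first $k$ and then $v^*$, and it distinguishes $h$ from the other gates. The differential is injective because $f$ and $f'$ are linearly independent. The activation curves are nonconstant, so both assumptions hold.

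With at most one, two or three variants per family, the optimal errors are of order $N^{-1/2}$, $N^{-1/6}$ and $N^{-1/10}$. Halving these takes $4$, $64$ and $1024$ times as much data. With no bound on the number of variants, it takes squaring $N$.
\end{exmp}

\begin{exmp}[Thermodynamic gates]
Keep the same three families, and give each gate the opening rate $k_1e^{z_1v}$ and the closing rate $k_2e^{-z_2v}$, with four unknown positive parameters. This leaves free the half-activation, the slope, the speed and the asymmetry of the gate. The sum $1/\tau$ of the two rates determines all four parameters. Its differential is injective because $e^{z_1v}$, $ve^{z_1v}$, $e^{-z_2v}$ and $ve^{-z_2v}$ are linearly independent. The assumptions hold provided the boxes of the two sodium gates are disjoint.

The sodium family has $d=8$. On $\M_\infty$, steps leave an error of order at least $(\log N)^{-3/8}$, whereas the random reference achieves $1/\log N$.
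\end{exmp}

\begin{exmp}[Markov channels]
Take any strongly connected transition graph on $n_w+1\ge3$ states. Give edge $r$ the rate $k_re^{z_rv}$, with $k_r>0$ and with the $z_r$ in pairwise disjoint compact intervals. Every product of $n_w$ forward-Euler transition matrices has positive entries, uniformly bounded below, which gives contraction. The function $\tr A=n_w-t_s\sum_rk_re^{z_rv}$ already separates the box.

Since the exponentials are linearly independent, the generators at different voltages span the generators of the individual edges. Edge $i\to j$ maps an occupancy vector $x$ to $x_i(\mathbf e_j-\mathbf e_i)$. No nonzero vector is annihilated by all edges, so the equilibrium is nonconstant. The matrix $A$ represents the action on vectors of zero sum. A nonzero invariant complex subspace of such vectors contains some $x$ with $x_i\neq0$, and hence contains $\mathbf e_j-\mathbf e_i$ for every edge leaving $i$. By strong connectivity it contains these vectors for all edges, and is the whole space. Burnside's theorem then shows that the $A(v,\theta)$ generate $\R^{n_w\times n_w}$. Finitely many such families, of different sizes, may be added to either library above.
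\end{exmp}

\begin{exmp}[Failure of Assumption~\ref{asp:library}]
Take $o=m$, a time constant independent of $\theta\in[0,1]$, and $m_\infty=\theta\sigma_1(v)+(1-\theta)\sigma_2(v)$. Then $\psi_k$ is affine in $\theta$. Only the mass and the mean of $\mu$ on each sheet affect the data, and no estimator is consistent on $\M_2$.
\end{exmp}

\section{Conclusion}

For analytic libraries whose channels are distinguished by their relaxation dynamics, we have found the exact order of the accuracy with which feedback experiments reveal the channel content of a neuron. One randomly driven voltage-clamp record and the PEM achieve it, and the design of feedback can improve only the constant. The gap between \eqref{eq:law} and the rate \eqref{eq:fast} for the behavior gives a quantitative meaning to ion channel degeneracy.

The constants depend on the library, the clamp, the noise and the sampling period, and those produced by the proof are large. The upper bounds do not cover voltage measurement noise, or libraries in which activation curves vary independently of the time constants. The lower bound does apply to such libraries, and their exact rates remain to be determined.

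\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

We use Micchelli's Newton formula for Kergin interpolation \cite{Micchelli}. For smooth $f$ and any points $x_0,\dots,x_n,x\in\R^M$,
\[
f(x)=\sum_{i=0}^n\int_{[x_0,\dots,x_i]}\partial_{x-x_0}\cdots\partial_{x-x_{i-1}}f
+\int_{[x_0,\dots,x_n,x]}\partial_{x-x_0}\cdots\partial_{x-x_n}f .
\]
Here $\partial_y$ is a directional derivative, and $\int_{[x_0,\dots,x_i]}g$ is the integral of $g(\sum_rt_rx_r)$ over the standard simplex, of volume $1/i!$. For nodes in $[-1,1]^M$, term $i$ is a polynomial in $x$ of degree at most $i$. The absolute values of its coefficients add up to at most $(2M)^i|f|_i/i!$. The sum therefore contributes at most $T_n$ to $|\int f\,d\lambda|$.

For (a), take $n=2s-1$ and include both supports among the nodes, so that the remainder vanishes on them. For (c), put all nodes at the origin.

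For (b), let $\lambda_0$ be supported on $y_1,\dots,y_s$. Take $n=2s-1$ and use each $y_i$ twice. The remainder is at most $M^s|f|_{2s}Q(x)/(2s)!$, where $Q(x)=\prod_i\|x-y_i\|^2$. Since $Q\ge0$ vanishes on the support of $\lambda_0$,
\[
\int Q\,d(\lambda_1+\lambda_0)=\int Q\,d\lambda\le(4M)^s\delta_{2s}.
\]
This gives the last term of $T_{2s}$. \qed

\subsection{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}

Choose $r>0$ so that $O$ contains the complex $4r$-neighborhood of $X$. Convolve the indicator of the real $r$-neighborhood of $X$ with $n$ copies of a mollifier of radius $r/n$, as in \cite[Section~1.4]{Hormander}. The resulting cutoff $\chi_n$ equals one on $X$ and is supported within $2r$ of $X$. Placing each derivative on a different mollifier gives $|\chi_n|_i\le(Cn)^i$ for $i\le n$. By Cauchy's estimates and Leibniz's rule, $F_n=\chi_nF$ satisfies
\[
|F_n|_i\le(C_0n)^i,\qquad 0\le i\le n,
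\]
for some $C_0\ge1$. If $\lambda_0$ is supported on $s$ points, Lemma~\ref{lem:moments}(b) with $n=2s$ gives $|\int F\,d\lambda|\le K^{n+1}e^{2MC_0n}\eps\le C^s\eps$.

In general, let $n>M$. The Fourier transform of $F_n$ at $\xi$ is at most $C\min\{1,(C_0n/\|\xi\|_\infty)^n\}$. Split $F_n=F^{\rm lo}+F^{\rm hi}$ at the frequency $\|\xi\|_\infty=\Omega=eC_0n$. Then
\[
|F^{\rm hi}|_0\le Cn^Me^{-n},\qquad |F^{\rm lo}|_i\le Cn^M\Omega^i\quad\text{for all }i\ge0.
\]
Apply Lemma~\ref{lem:moments}(c) to $F^{\rm lo}$ with order $n'=\lceil e^2M\Omega\rceil$. The first term is at most $Cn^Me^{2M\Omega}K^{n'+1}\eps$. The second is at most $Cn^M(eM\Omega/(n'+1))^{n'+1}\le Cn^Me^{-n}$. Hence, for some $C_1>1$,
\[
\Big|\int F\,d\lambda\Big|\le C_1^n\eps+Ce^{-n/2}.
\]
Take $n=\lfloor\log(1/\eps)/(2\log C_1)\rfloor$. If this does not exceed $M$, then $\eps$ is bounded below and the trivial bound $K$ suffices. \qed

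\subsection{Proof of Lemma~\ref{lem:WH}}\label{app:WH}

Consider a sheet of dimension $M\ge1$, and let $\lambda$ be the restriction of $\hat\mu-\mu$ to it. Monomials of degree at most $n$ are bounded by $2^n$ on $U_j$, so $\delta_n\le2^nH$.

Extend a test function $f$ in the definition of $W$ to $\R^M$, keeping both bounds. Let $f_r$ be its convolution, at scale $r$, with a fixed Schwartz function of integral one whose Fourier transform is supported in $[-1,1]^M$. Then $|f-f_r|_0\le Cr$, $|f_r|_0\le C$ and $|f_r|_1\le C$. Bernstein's inequality for band-limited functions gives $|f_r|_i\le Cr^{1-i}$ for all $i\ge1$, with one constant $C$.

Set $r=3Mt/n$, with $0<t\le1$. Then $\sum_{i\le n}(2M/r)^i/i!\le(e/t)^n$ and $r(e/t)^n\ge1$. The quantity $T_n$ of Lemma~\ref{lem:moments}, for $f_r$, is therefore at most $Cr(6/t)^nH$. When $t=1$, the additional term in part (c) is at most $Cr(n/3)^{n+1}/(n+1)!\le Cr$. The term $|\hat q-q|$ and the sheets of dimension zero contribute at most $H$. Thus
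\begin{equation}\label{eq:WH}
W\le C\,\frac tn\,\big(1+(6/t)^nH\big)
\end{equation}
holds in three cases: for $t=1$ and any $n\in\N$; for any $t$ and $n=2s<\infty$; and, if $\hat\eta\in\M_s$, for any $t$ and $n=2s-1<\infty$.

Now let $n$ be $2s$ or $2s-1$, according to the claim being proved. If $n<\infty$ and $t=6K\eps^{1/n}\le1$, then $(6/t)^nH\le K^{s-n}\le1$, and \eqref{eq:WH} gives $W\le C\eps^{1/n}/n$.

Otherwise $i=\lfloor\zeta\log(1/\eps)/\log(6K)\rfloor$ is at most $n$. If $i\ge1$, then $6^iH\le K$, and \eqref{eq:WH} with $t=1$ and order $i$ gives $W\le C/i$. Since $\eps^{1/i}\ge(6K)^{-2/\zeta}$, this is at most $C\omega_n(\eps)$. If $i\le0$, then $\eps$ is bounded below and $W\le C\eps\le C\omega_n(\eps)$. \qed

\subsection{Proof of Lemma~\ref{lem:clamp}}\label{app:clamp}

The true ionic current per unit capacitance has the form $g_k(v_k-\bar\nu_k)$, where $g_k\in[0,G]$ and $\bar\nu_k\in[\nu_-,\nu_+]$ are $\F_k$-measurable. Let $c_k=1-t_s(g_k+q\gamma)$, so that $0\le c_k\le\bar c=1-t_sq_-\gamma<1$. Then
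\[
v_{k+1}=c_kv_k+t_sg_k\bar\nu_k+t_sq\gamma\big(r_k-e_k/(q\gamma)\big)
\]
is a convex combination of points of $V$. Equivalently,
\[
v_{k+1}-r_0=c_k(v_k-r_0)+\xi_k,\qquad
\xi_k=t_s\big(q\gamma(r_k-r_0)+g_k(\bar\nu_k-r_0)-e_k\big).
\]
Put $2\eps=t_s(q_-\gamma\bar r-\bar e-G(\nu_+-\nu_-))>0$. Given $\F_k$ and $e_k$, the variable $\xi_k$ is uniform on an interval that contains $[-2\eps,2\eps]$ and has length at most $2t_sq_+\gamma\bar r$. This proves (b) with $J=[r_0-\eps,r_0+\eps]\subseteq V$.

Choose $\ell$ so that $\bar c^{\,\ell}$ times the length of $V$ is at most $\eps/2$. With conditional probability bounded below, $|\xi_i|\le(1-\bar c)\eps/2$ for $\ell$ consecutive steps, after which the voltage lies in $J$. This proves (a). \qed

\subsection{Proof of Proposition~\ref{prop:excitation}}\label{app:excitation}

Apply Proposition~\ref{prop:tests} with the interval $J$ of Lemma~\ref{lem:clamp}.

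\medskip\noindent\emph{Step 1: each test is a correlation with the data.}
Fix a level, one of its tests $\varphi$, of length $L$ and multi-index $\n$, and $\nu\in\{\nu_-,\nu_+\}$. The functions $v-\nu_\pm$ are linearly independent. So there is a continuous $\phi_\nu$ such that, for $\nu'\in\{\nu_-,\nu_+\}$,
\[
\int_J\phi_\nu(v)(v-\nu')\,dv=1_{\{\nu'=\nu\}} .
\]
Let $t=k-L-1$. If $t>\ell$ and $v_t,\dots,v_k$ all lie in $J$, define
\[
z_k=\frac{\varphi(v_{t+1},\dots,v_{k-1})\,\phi_\nu(v_k)}{\Pr[v_t\in J\mid\F_{t-\ell}]\ \prod_{i=t+1}^kp_i(v_i)} .
\]
Otherwise set $z_k=0$. Lemma~\ref{lem:clamp} gives $|z_k|\le Cp^{-L-2}\sup|\varphi|\le C^{1+|\n|}$.

Condition successively on $\F_{k-1},\dots,\F_t$. Each conditioning cancels one density and leaves an integral over $J$. Since $w_{t+1}(\theta)$ is $\F_t$-measurable, for $t>\ell$ we get
\[
E[z_k\psi_k(\theta,\nu')\mid\F_t]=\frac{1_J(v_t)}{\Pr[v_t\in J\mid\F_{t-\ell}]}\,R_\varphi(\theta,w_{t+1}(\theta))\,1_{\{\nu'=\nu\}} .
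\]
At or below the given level, $R_\varphi$ does not depend on its second argument. By analytic continuation, this remains so for complex $\theta$. For those channels, therefore,
\begin{equation}\label{eq:mean}
E[z_k\psi_k(\theta,\nu')\mid\F_{t-\ell}]=R_\varphi(\theta)\,1_{\{\nu'=\nu\}} .
\end{equation}

\medskip\noindent\emph{Step 2: fluctuations.}
Let $Z_k(\theta)$ be random holomorphic functions, bounded by $B$ on the $2\varrho$-neighborhood of a box. Suppose that $E[Z_k\overline{Z_{k'}}]=0$ pointwise whenever $|k-k'|\ge L'$. Their average has second moment at most $2L'B^2/N$ at each point. By the mean value inequality, its squared supremum on $U_j$ is at most a constant times the integral of its squared modulus over the larger neighborhood. Hence
\begin{equation}\label{eq:fluct}
E\Big[\sup_{U_j}\Big|\frac1N\sum_{k=1}^NZ_k\Big|^2\Big]\le\frac{CL'B^2}{N}.
\end{equation}

Let $\Xi_{\varphi,\nu}$ be the supremum of $|\langle z,\psi(\theta,\nu')\rangle_N-R_\varphi(\theta)1_{\{\nu'=\nu\}}|$ over the sheets at or below the given level. By \eqref{eq:mean}, we may apply \eqref{eq:fluct} to the centered terms with $L'=L+\ell+1$. The first $L'$ terms contribute at most $B\min\{1,L'/N\}$ to the average. Thus $E[\Xi_{\varphi,\nu}^2]\le C^{1+|\n|}/N$. There are at most $C^{1+n}$ tests with $|\n|=n$. So for $C_2$ large, the sum over all levels, tests and $\nu$,
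\[
\Xi_1^2=\sum_{\varphi,\nu}C_2^{-2(1+|\n|)}\,\Xi_{\varphi,\nu}^2,
\]
has expectation at most $C/N$.

Next let $z^0_k=3(r_k-r_0)/(\gamma\bar r^2)$. Each of
\[
e_k\psi_k,\qquad e_ku_k,\qquad z^0_k\psi_k,\qquad z_k^0u_k-1
\]
is bounded, $\F_{k+1}$-measurable, and has mean zero given $\F_k$. Let $\Xi_2$ be the sum, over these four sequences and all sheets, of the suprema on $U_j$ of the moduli of their averages. By \eqref{eq:fluct}, $E[\Xi_2^2]\le C/N$. We set
\[
\Xi=N^{-1/2}+\Xi_1+\Xi_2 .
\]
Then \eqref{eq:noise} follows from the definition of $H$.

\medskip\noindent\emph{Step 3: the moments are small.}
Fix $\hat\eta$ and write $\eps=\|\Delta\|_N+\Xi$. We have $|\langle z^0,\Delta\rangle_N+(\hat q-q)|\le C\Xi$, so that
\begin{equation}\label{eq:q}
|\hat q-q|\le C\eps .
\end{equation}
Fix a level and $\nu$. Let $H_>$ be the part of $H(\hat\eta,\eta)$ made up of $|\hat q-q|$ and the sheets of higher levels. For the sequence $z$ of Step 1,
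\[
\langle z,\Delta\rangle_N=\int\langle z,\psi\rangle_N\,d(\hat\mu-\mu)-(\hat q-q)\langle z,u\rangle_N .
\]
The left side is at most $C^{1+|\n|}\|\Delta\|_N$ in modulus. On higher levels, $\langle z,\psi\rangle_N$ is holomorphic and bounded by $C^{1+|\n|}$. Those levels and the last term therefore contribute at most $C^{1+|\n|}H_>$. On the remaining levels, $\langle z,\psi\rangle_N$ is within $C_2^{1+|\n|}\Xi$ of $R_\varphi1_{\{\nu'=\nu\}}$.

Place on each box of $\Lambda$ the restriction of $\mu$ to the corresponding sheet with reversal potential $\nu$, and call the result $\mu_\Lambda$. Define $\hat\mu_\Lambda$ likewise. By \eqref{eq:response}, for all $i$ and $\n$,
\begin{equation}\label{eq:small}
\Big|\int_\Lambda\rho_i\,x^{\n}\,d(\hat\mu_\Lambda-\mu_\Lambda)\Big|\le C^{1+|\n|}(\eps+H_>).
\end{equation}

\medskip\noindent\emph{Step 4: from moments to $H$.}
Since $x$ is injective, the functions $2\rho_i/\sum_l\rho_l^2$ are continuous functions on $X=x(\Lambda)$. Approximate them uniformly by polynomials $S_i$, closely enough that
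\[
\rho=\sum_iS_i(x)\rho_i\ge1\quad\text{on }\Lambda .
\]
Let $\lambda_0$ and $\lambda_1$ be the images under $x$ of $\rho\,\mu_\Lambda$ and $\rho\,\hat\mu_\Lambda$. They are nonnegative and have bounded mass. If $s<\infty$, then $\lambda_0$ is supported on at most $Cs$ points. By \eqref{eq:small}, their difference $\lambda$ satisfies $\delta_n\le C^{n+1}(\eps+H_>)$ for all $n$.

The map $x$ is an analytic embedding of a neighborhood of the compact set $\Lambda$. Composing its inverse with the nearest-point projection onto its image gives an analytic map $\Pi$, defined near $X$, with $\Pi\circ x=\mathrm{id}$. Extend $\Pi$ holomorphically to a complex neighborhood $O$ of $X$. Take $O$ so small that $\Pi$ has values in the sets $U_j$ and $|\rho\circ\Pi|\ge1/2$. All these choices depend only on the library and on $J$.

Let $\Theta_j$ be a box of the given level, and let $f$ be holomorphic on $U_j$ with $|f|\le1$. Define $F=(f/\rho)\circ\Pi$ near the image of one copy of $\Theta_j$, and $F=0$ near the images of the other boxes of $\Lambda$. Then $|F|\le2$, and $\int F\,d\lambda$ is the integral of $f$ against $\hat\mu-\mu$ on $\Theta_j\times\{\nu\}$. By Lemma~\ref{lem:analytic}, the given level contributes at most
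\[
\min\big\{C^s(\eps+H_>),\ C(\eps+H_>)^\zeta\big\}
\]
to $H(\hat\eta,\eta)$. Start from \eqref{eq:q} and descend through the finitely many levels. Using also $H\le C$, we obtain \eqref{eq:excitation} with a larger $C$ and a smaller $\zeta$. \qed

\subsection{Proof of Proposition~\ref{prop:steps}}\label{app:steps}

Work on one sheet of dimension $d$. The step response is
\[
o\big(w_\infty(v'',\theta)+A(v'',\theta)^t(w_\infty(v',\theta)-w_\infty(v'',\theta))\big)\,(v''-\nu).
\]
By contraction, for $t\ge t^*=\lceil C\log N\rceil$ it is within $1/N$ of its value at $t^*$. For each $t\le t^*$, it is holomorphic in $(v',v'')$ and uniformly bounded near $V^2$, by Lemma~\ref{lem:holomorphic}. Truncating its Chebyshev series at degree $C\log N$ in each voltage therefore costs at most $1/N$, uniformly in $\theta$. The coefficients are functions of $\theta$. They span a space $\mathcal S$ of dimension at most $K=\lceil C(\log N)^3\rceil$, and every step response is within $2/N$ of $\mathcal S$.

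Take a regular grid of $P=n^d$ points in the box, with $n=\lceil(2K)^{1/d}\rceil$. The vectors in $[-1,1]^P$ orthogonal to the restriction of $\mathcal S$ to the grid form a nonempty polytope. A vertex $x$ of it has at least $P-K\ge P/2$ coordinates equal to $\pm1$. Let $\lambda$ give mass $gx_i/P$ to grid point $i$, where $0<g\le G$. Its positive and negative parts, with a common $q$, define two neurons whose step responses differ by at most $2g/N$. As in Lemma~\ref{lem:TV}, a small constant $g$ puts the laws of the data within $1/3$ of each other in total variation.

The grid points are at least $1/(Cn)$ apart. So the values $\operatorname{sign}(x_i)/(2Cn)$ extend to a 1-Lipschitz function bounded by one, and the two neurons are at least $g/(4Cn)$ apart in $W$. The two-point argument of Theorem~\ref{thm:lower} completes the proof. \qed

\end{document}
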